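# Width Restores the Sign Symmetry of ReLU Posteriors by Shattering Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversing the incoming weights of a ReLU neuron changes the network by a linear function, so it is not a symmetry. We ask whether the posterior acquires this symmetry anyway. We consider two-layer networks with Gaussian priors, $p$-dimensional Gaussian inputs, and $n$ labels with noise level $\sigma$ from a random teacher. For large $n$, the marginal posterior of a neuron switches from maximally asymmetric to symmetric at the width $M_c=\frac p2\log_2(n/\sigma^2)$. The cause is a random subset-sum problem inside the posterior, and its solutions also fragment it. For a teacher of width $M^*>M_c$ and polynomially many observations, the mass is spread over about $2^{M^*-M_c}$ separated wells, none a permuted or rescaled copy of another. Assuming worst-case hardness of lattice problems, no polynomial-time algorithm samples this posterior, even if it knows the teacher and has up to $p/10$ spare neurons. The same reduction shows that accurately fitting a random teacher is hard with zero or one spare neuron, whereas two are known to suffice.

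## 1 INTRODUCTION

Marginal weight distributions are a common diagnostic for the posterior of a Bayesian neural network (BNN). Kobialka et al. (2026) observe that they become smooth and centered as networks grow. In their linear example, centering follows from an exact sign-flip symmetry. For ReLU networks, their Section 5.1 assumes a symmetric posterior of the first-layer weights. They read the smooth marginals, together with predictive scores that saturate after 10–20 chains, as evidence that samplers can characterize the whole posterior.

A generic two-layer ReLU network, however, has no sign symmetry. This raises three questions. *At what width, if any, does the posterior forget which way a neuron points? What does the joint posterior look like when it does? Can it still be sampled?*

We answer them for two-layer networks with abundant data. The marginals become symmetric at the same width at which the joint posterior breaks apart.

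**Our Contributions.** We

- locate a sharp width threshold for the sign symmetry of the marginals (Theorem 1);
- count the wells that carry the posterior and show that local samplers stay in one of them (Theorem 2, Corollary 1);
- prove that posterior sampling is as hard as worst-case lattice problems, for Gaussian inputs and a teacher drawn from the Gaussian prior (Theorem 3b);
- show that, under the same assumption, efficient accurate fitting needs exactly two spare neurons (Theorem 3a and Remark 1).

## 2 RELATED LITERATURE

**Non-Identifiabilities and Symmetries.** Work on BNN posteriors has concentrated on exact symmetries: permutations and rescalings (Wiese et al., 2023; Sommer et al., 2024), and the splitting of redundant neurons (Kobialka et al., 2026; Rügamer, 2026). It is well known that reversing a ReLU neuron leaves a linear remainder. Petzka et al. (2020) study the exceptional networks in which remainders cancel exactly. The resulting sign ambiguity also appears in parameter recovery (Carlini et al., 2020; Awasthi et al., 2021; Martinelli et al., 2024). We study approximate cancellation in generic networks. Our identifiability lemma is a dimension-free $L^2$ version of the finite-difference test at a kink used by Carlini et al. (2020). Zhou et al. (2021) prove related estimates.

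**Sampling and Hardness.** Large width can make posterior sampling easier (Hron et al., 2022; Tiwary et al., 2026). The cryptographic lower bounds for two-layer networks that we know of construct either the input distribution (Daniely and Vardi, 2020) or the teacher (Li et al., 2025), and they make prediction itself hard. Here both inputs and teacher are Gaussian, and prediction is easy (Awasthi et al., 2021). We know of no earlier lower bound against all polynomial-time algorithms in this setting.

**Random Subset Sums.** The comparison behind $M_c$ is the one behind the phase transition of number partitioning (Mertens, 1998; Borgs et al., 2001) and of vector balancing (Turner et al., 2020). Compressing subset sums are classical hash functions (Impagliazzo and Naor, 1996; Ajtai, 1996). Vafa and Vaikuntanathan (2025) reduce lattice problems to the balancing of Gaussian vectors, and our embedding follows that idea. The information argument for Theorem 1 is an area argument of the kind used by Méasson et al. (2008) and Reeves et al. (2019).

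## 3 THE INTERPLAY BETWEEN WIDTH AND ORIENTATION

**Setup and Notation.** Let $\phi(t)=\max(t,0)$ and $p\ge2$. We study the $p$-$M$-1 network
$$f_{\mathbf w}(x)=\sum_{m=1}^M a_m\phi(v_m^\top x),\qquad \mathbf w=(v_m,a_m)_{m\in[M]},$$
with independent $\mathcal N(0,1)$ priors on all weights. A teacher $f^*=f_{\mathbf w^*}$ of width $M^*\le M$ has independent $\mathcal N(0,1)$ weights too. We call $r=M-M^*$ the number of spare neurons. The data $\mathcal D=(x_i,y_i)_{i\le n}$ are
$$x_i\sim\mathcal N(0,I_p),\qquad y_i=f^*(x_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,1),$$
with all $x_i,\xi_i$ independent. Let $\pi$ be the posterior of $\mathbf w$ under this Gaussian likelihood. The symbols $\mathbb P$ and $\mathbb E$ refer to the teacher, the data, and a draw $\mathbf w\sim\pi$. Put
$$\nu=n/\sigma^2,\qquad M_c=\tfrac p2\log_2\nu,\qquad \Lambda=Mp\log\nu .$$
We assume $\sigma\ge1$ and $\nu\ge2p$ throughout. Layerwise variances $\tau_1^2,\tau_2^2$ only replace $\sigma$ by $\sigma/(\tau_1\tau_2)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathcal N(0,I_p))$, and $c,C$ for positive absolute constants.

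### 3.1 Instructive Example

The quantities $u_m=a_mv_m$ and $s_m=\operatorname{sign}a_m$ are invariant under positive rescaling. Since $\phi(t)=(|t|+t)/2$,
$$f_{\mathbf w}(x)=\tfrac12\sum_m s_m|u_m^\top x|+\tfrac12\Big(\sum_m u_m\Big)^{\!\top}x. \tag{1}$$
To *reverse* neuron $m$ is to replace $v_m$ by $-v_m$, keeping $a_m$. This preserves the prior and the even part of (1). Reversing a set $S$ of neurons subtracts $(\sum_{m\in S}u_m)^\top x$ from the function. For instance, three neurons with $u_1+u_2+u_3=0$ can be reversed together, although none can be reversed alone. Under the prior, such an exact relation has probability zero.

**The Bayesian Perspective.** A posterior does not need exact relations. For $\zeta\in\{\pm1\}^M$, let $\zeta\cdot\bar{\mathbf w}$ be the network $\bar{\mathbf w}$ with the neurons $\{m:\zeta_m=-1\}$ reversed. Conditionally on the orbit of $\bar{\mathbf w}$ under reversals, the posterior is
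$$\pi(\zeta\mid\text{orbit})\propto\exp\Big(-\frac1{2\sigma^2}\Big|\,y-y_{\rm even}-\tfrac12X\sum_m\zeta_m\bar u_m\Big|^2\Big).$$
Here $X$ is the design matrix and $y_{\rm even}$ collects the values of the even part. This is a subset-sum problem in $\mathbb R^p$ with tolerance about $\nu^{-1/2}$. Heuristically, about $2^M\nu^{-p/2}=2^{M-M_c}$ subsets solve it. The next section proves that this count governs the full posterior, in which all weights are free to move.

## 4 WIDE RELU NETWORKS

### 4.1 Symmetry of the Marginals

Let $\pi_1$ be the posterior law of $(v_1,a_1)$ and $\pi_1^-$ that of $(-v_1,a_1)$. Define the *asymmetry* $\mathcal A=\mathbb E\,d_{\rm TV}(\pi_1,\pi_1^-)\in[0,1]$.

**Theorem 1.** *Let $M^*=M$.*

*(a) If $M>M_c$, then $\mathcal A\le C\sqrt{p\log M/(M-M_c)}$.*

*(b) If $M\le M_c-Cp\log\Lambda$, then $\mathcal A\ge1-C/\Lambda$.*

In particular, suppose that $\log p=o(\log\nu)$ and $M/M_c\to\alpha\in[0,\infty)$. Then $\mathcal A\to1$ if $\alpha<1$, and $\mathcal A\to0$ if $\alpha>1$. Part (a) needs no upper bound on the width.

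### 4.2 Shattering of the Joint Posterior

We now allow spare neurons, and we assume enough data to locate the teacher's kinks.

**Assumption 1.** $r\le p/10$ and $\nu\ge\Lambda^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

**Definition 1 (Wells).** For $S\subseteq[M^*]$, the *well* $\mathcal W_S$ consists of all $\mathbf w$ whose neurons can be ordered so that $s_m=s_m^*$ for $m\le M^*$ and each $u_m$ is within $\Lambda^{-9}$ of
$$-u_m^*\ \ (m\in S),\qquad u_m^*\ \ (m\in[M^*]\setminus S),\qquad 0\ \ (m>M^*).$$
Let $Q(K)=\mathbb E\max_{|\mathcal T|\le K}\pi\big(\bigcup_{S\in\mathcal T}\mathcal W_S\big)$ be the expected mass of the best $K$ wells.

Each well already contains all permutations and rescalings of its members. With probability at least $1-3/\Lambda$, the wells are disjoint.

**Theorem 2.** *Under Assumption 1, let $\Delta=16p\log_2\Lambda+3r\log_2\nu$.*

*(a) If $M^*\le M_c-\Delta$, then $\mathbb E\,\pi(\mathcal W_\emptyset)\ge1-C/\Lambda$.*

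*(b) If $K\ge2^{(M^*-M_c)_++\Delta}$, then $Q(K)\ge1-C/\Lambda$.*

*(c) If $K\le2^{M^*-M_c-\Delta}$, then $Q(K)\le C/\Lambda$.*

So the logarithm of the number of occupied wells is $(M^*-M_c)_+\pm\Delta$. The error $\Delta$ is $o(M_c)$ when $\log\Lambda=o(\log\nu)$ and $r=o(p)$. The theorem also covers widths as large as a small power of $\nu$.

## 5 INFLUENCE ON SAMPLING-BASED INFERENCE

### 5.1 Local Samplers

**Corollary 1.** *Under Assumption 1, let $\mathbf w^{(0)},\mathbf w^{(1)},\dots$ be a chain with stationary law $\pi$, started from $\pi$, in which no step moves any $u_m$ by more than $\Lambda^{-9}$. Let $T=\nu^{p/100}$. If $r=0$, one may instead take $T=\exp(\nu^{1/9})$. With probability at least $1-C/\Lambda$, all iterates up to time $T$ lie in one well and satisfy $\|f_{\mathbf w^{(i)}}-f^*\|\le C\nu^{-1/4}$.*

By convexity of the Kullback–Leibler divergence, the expected test log-density of this one chain is within $C\nu^{-1/2}$ of the teacher's. Yet by Theorem 2(c), the wells visited by as many as $2^{M^*-M_c-\Delta}$ confined chains hold a vanishing share of the posterior.

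### 5.2 Arbitrary Algorithms and Overparametrization

In high dimension, nonlocal moves do not remove the obstacle. The shortest independent vectors problem (SIVP) asks for a full set of linearly independent lattice vectors whose largest length is within a given factor of the optimum. Its worst-case hardness for polynomial factors is a standard assumption of lattice cryptography.

**Theorem 3.** *Let $p\to\infty$. Let $M^*,M,n$ be polynomially bounded in $p$, with $M^*/(p\log p)\to\infty$, and let Assumption 1 hold. Suppose that a randomized polynomial-time algorithm does one of the following.*

*(a) (Fitting, $r\le1$.) Given $\mathcal D$, it returns a width-$M$ network with $\|f-f^*\|\le\Lambda^{-27}$, with probability at least $1/2$.*

*(b) (Sampling.) Given $\mathcal D$ and the teacher $\mathbf w^*$, it returns a network $\mathbf w'$ that can be coupled with $\mathbf w\sim\pi$ so that $\max_m|u'_m-u_m|\le\Lambda^{-9}$, with probability at least $1/2$.*

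*Then SIVP can be approximated within a factor $\tilde O(M^*p)$ on every lattice of dimension $p-1$, in randomized polynomial time.*

All probabilities include the random teacher and data, so the hardness is average-case. For $r=0$ the Bayesian model is exactly well specified.

**Remark 1 (Two spare neurons).** The restriction $r\le1$ in (a) is sharp. Two neurons represent any linear function $b^\top x=\phi(b^\top x)-\phi(-b^\top x)$, so they can repair arbitrary orientations. The unoriented neurons can be recovered by tensor methods once $\nu$ is a large enough polynomial. This is the approach of Awasthi et al. (2021), recalled in Appendix C.5. Hence for $2\le r\le p/10$ and such $\nu$, fitting takes polynomial time while sampling remains hard. The posterior leaves the spare neurons idle, so its samples must still solve the subset-sum problem.

## 6 DISCUSSION

Width gives the ReLU posterior a symmetry that the network lacks. It does so by creating exponentially many near-coincidences, and these fragment the posterior.

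**Practical Considerations.** Symmetric marginals and a saturated predictive score do not certify that chains have covered the posterior. In our setting the missed wells are harmless for prediction, but they matter for statements about weights, such as their means and covariances. A linear skip connection with a flat prior turns every reversal into an exact symmetry, after which orientations can be resampled by coin flips.

**Limitations.** We treat two layers without biases and Gaussian inputs. The exponent $C_0$ is large and not optimized, so Theorems 2 and 3 do not cover the experiments of Kobialka et al. (2026). Our argument needs $r\le p/10$. We do not know whether sampling stays hard when the student is much wider than the teacher.

---

# Supplementary Materials

## A OMITTED DEFINITIONS AND CONVENTIONS

Assumption 1 is in force except in Appendix C.3. It implies $\Lambda\ge\log\nu\ge C_0\log2$, so we may absorb absolute constants into powers of $\Lambda$.

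**Gaussian facts.** Let $\chi_j$ denote the norm of a standard Gaussian vector in $\mathbb R^j$. Factors in a product of such variables are independent. Under the prior, $\sum_{m\in S}u_m$ has the law of $\chi_{|S|}\,\mathcal N(0,I_p)$. We use
$$\mathbb P(\chi_j\le t)\le t^j,\qquad \mathbb Ee^{\chi_j^2/4}=2^{j/2},\qquad \mathbb E\chi_j^{-p}\le(j-p)^{-p/2}\quad(j>p). \tag{2}$$
The last bound follows from $\Gamma(z+p/2)\ge z^{p/2}\Gamma(z)$, which holds for $p\ge2$.

**Separation.** Let $\operatorname{dist}(u,u')$ be the sine of the angle between two nonzero vectors. This is a metric on lines. A network is *$\Theta$-separated* if its nonzero $u_m$ have pairwise $\operatorname{dist}$ at least $\Theta$. Under the prior, $\operatorname{dist}(u_1,u_2)^2\sim\operatorname{Beta}(\frac{p-1}2,\frac12)$ and $\mathbb E|v_1|^{-1}\le\sqrt{\pi/2}$. Therefore
$$\mathbb P(\operatorname{dist}(u_1,u_2)\le\Theta)\le\Theta^{p-1},\qquad \mathbb P(|u_1|\le t)\le t. \tag{3}$$

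**Regular teachers.** The teacher is *regular* if it is $\Lambda^{-4}$-separated, $\min_m|u_m^*|\ge\Lambda^{-4}$, and $\sum_m|u_m^*|\le\Lambda^2$. By (3) and Markov's inequality, this fails with probability at most $3/\Lambda$. For a regular teacher,
$$\text{the points }0,\pm u_1^*,\dots,\pm u_{M^*}^*\text{ are pairwise at least }\Lambda^{-8}\text{ apart.} \tag{4}$$
Let $\Pi_j$ be the projection onto $(u_j^*)^\perp$. For any student network, define
$$\hat S=\{m:\text{ some }u_i\text{ is within }2\Lambda^{-9}\text{ of }-u_m^*\}.$$

## B AUXILIARY RESULTS

### B.1 Identifiability up to Orientation

**Lemma 1.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $g(x)=b_0^\top x+\frac12\sum_jt_j|b_j^\top x|$, where the sum has at most $k$ terms, $t_j=\pm1$ and $b_j\ne0$. Let $\ell$ be a unit vector and $\Theta\in(0,1]$. Suppose that each term is either inner, meaning $\operatorname{dist}(b_j,\ell)\le c_0k^{-3/2}\Theta$, or outer, meaning $\operatorname{dist}(b_j,\ell)\ge\Theta$. Choose the signs of the inner $b_j$ so that $b_j^\top\ell>0$. Then*
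$$\Big|\sum_{j\ \rm inner}t_jb_j\Big|\le C(k/\Theta)^{3/2}\|g\|.$$

*Proof.* Call the sum $J$ and assume $J\neq0$. Let $h=c_1\Theta/k$ for a small constant $c_1$, and let $x,z$ be independent standard Gaussian vectors. Put
$$D=g(x+2hz)-g(x+hz)-g(x-hz)+g(x-2hz).$$
Homogeneity gives $\mathbb ED^2\le C\|g\|^2$. The linear term contributes nothing to $D$. An outer term contributes nothing if $|b_j^\top x|>2h|b_j^\top z|$. An inner term contributes $ht_jb_j^\top z$ if $|b_j^\top x|<hb_j^\top z$. Say that a term *fails* if its condition does not hold.

Condition on $E=\{|\ell^\top x|\le h/4,\ 1\le\ell^\top z\le2\}$, which has probability at least $ch$. Write $b_j/|b_j|=\ell\cos\alpha+e\sin\alpha$ with a unit vector $e\perp\ell$. Then $e^\top x$ and $e^\top z$ are still independent standard Gaussians.

- An inner term can fail only if $\tan\alpha\cdot\max(|e^\top x|,|e^\top z|)\ge h/4$. By Chebyshev's inequality, this has probability at most $Cc_0^2/(c_1^2k)$.
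- An outer term fails with probability at most $Ch/\sin\alpha\le Cc_1/k$, since $e^\top x$ has a bounded density and $\mathbb E[|b_j^\top z|\mid E]\le3|b_j|$.

Also, $J^\top z/|J|$ has a conditional density bounded by an absolute constant. Indeed, it combines two independent variables of bounded density, and one of the coefficients has modulus at least $1/\sqrt2$.

Choose $c_1$ and then $c_0$ small. With conditional probability at least $1/2$, no term fails and $|D|=h|J^\top z|\ge ch|J|$. Hence $ch^3|J|^2\le\mathbb ED^2\le C\|g\|^2$. ∎

**Lemma 2.** *Let the teacher be regular, $\|f_{\mathbf w}-f^*\|\le\delta$ and $\Theta\le\Lambda^{-4}/3$. Suppose that $\varepsilon:=C_1M^4\Theta^{-3/2}\delta\le\Lambda^{-9}$, where $C_1$ is a large absolute constant. If $\mathbf w$ is $\Theta$-separated, or if $r=0$, then $\mathbf w\in\mathcal W_S$ for some $S$ with $|\sum_{m\in S}u_m^*|\le M\varepsilon$.*

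*Proof.* We apply Lemma 1 to $g=f_{\mathbf w}-f^*$ with $k=2M$, ignoring neurons with $u_m=0$.

Every teacher neuron has a student neuron at $\operatorname{dist}<\Theta$. Otherwise it would be the only inner term for its own direction, giving $|u_m^*|\le\varepsilon<\Lambda^{-4}$. These $M^*$ student neurons are pairwise more than $\Lambda^{-4}-2\Theta\ge\Theta$ apart. So $r=0$ implies that $\mathbf w$ is $\Theta$-separated.

Now assume separation and let $\lambda=c_0(2M)^{-3/2}$. Pair a teacher neuron with a student neuron if their $\operatorname{dist}$ is at most $\lambda\Theta/2$. Each neuron lies in at most one pair.

For an unpaired neuron, Lemma 1 with outer radius $\lambda\Theta/2$ bounds its length by $CM^{15/4}\Theta^{-3/2}\delta\le\varepsilon$. In particular, every teacher neuron is paired. Relabel so that teacher $m$ is paired with student $m$.

For a pair, apply Lemma 1 with $\ell=u_m^*/|u_m^*|$ and outer radius $\Theta/2$. It gives $|s_m\zeta_mu_m-s_m^*u_m^*|\le\varepsilon$, where $\zeta_m=\operatorname{sign}(u_m^\top u_m^*)$. Since $|u_m^*|>\varepsilon$, this forces $s_m=s_m^*$ and $|u_m-\zeta_mu_m^*|\le\varepsilon$. Thus $\mathbf w\in\mathcal W_S$ for $S=\{m:\zeta_m=-1\}$.

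The two parts of (1) are orthogonal, so
$$\Big|\sum_m u_m-\sum_m u_m^*\Big|\le2\delta. \tag{5}$$
It follows that $2|\sum_Su_m^*|\le M\varepsilon+2\delta\le2M\varepsilon$. ∎

A single spare neuron can correct the linear part along one teacher direction only.

**Lemma 3.** *Let the teacher be regular, $r\le1$ and $\|f_{\mathbf w}-f^*\|\le\Lambda^{-27}$. Then there is $j\in[M^*]$ such that $|\Pi_j\sum_{m\in\hat S}u_m^*|\le\Lambda^{-6}$ and, for every $m\ne j$, exactly one of $\pm u_m^*$ is within $2\Lambda^{-9}$ of some $u_i$.*

*Proof.* Take $\Theta=\Lambda^{-9}$ and $\delta=\Lambda^{-27}$, so that $\varepsilon\le\Lambda^{-9}$ in Lemma 2. If $\mathbf w$ is $\Theta$-separated, that lemma and (4) give the claim for every $j$.

Otherwise, the first step of its proof still provides $M^*$ separated student neurons, one at $\operatorname{dist}<\Theta$ from each teacher neuron. The spare neuron must then be at $\operatorname{dist}\le2\Theta$ from some teacher neuron $j$. Call the two student vectors near this line $u$ and $u'$.

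Apply Lemma 1 at each teacher neuron with outer radius $\Lambda^{-4}/2$. For $m\ne j$ we get $|u_m-\zeta_mu_m^*|\le\varepsilon$ with some sign $\zeta_m$. This gives the second assertion, by (4) and because $u,u'$ are close to line $j$. At $j$ we get that $u+u'$ or $u-u'$ is within $\varepsilon$ of $\pm u_j^*$. By (5),
$$\Big|u+u'-u_j^*-2\sum_{m\in\hat S\setminus\{j\}}u_m^*\Big|\le2M\varepsilon. \tag{6}$$
In the case of $u+u'$, we have $|\Pi_j(u+u')|\le\varepsilon$. In the case of $u-u'$, regularity and (6) give $|u\pm u'|\le3\Lambda^2$. Then $|u|,|u'|\le3\Lambda^2$, and so $|\Pi_j(u+u')|\le12\Lambda^2\Theta$. In both cases, projecting (6) proves the first assertion. ∎

### B.2 Posterior Contraction

Let $L_f$ be the density of $\mathcal D$ under the regression function $f$, and let $\kappa=(\nu p)^{-1/2}$. If $|f(x)-f'(x)|\le\kappa|x|$ for all $x$, then
$$\int\frac{L_f^2}{L_{f'}}=\mathbb E\exp\Big(\sigma^{-2}\sum_i(f-f')^2(x_i)\Big)\le\Big(1-\frac2{np}\Big)^{-np/2}\le4. \tag{7}$$

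We compare $\mathbb P$ with a well-specified experiment $\tilde{\mathbb P}$. In it, a width-$M$ prior draw $\tilde{\mathbf w}$ generates the data, $\mathbf w^*$ denotes its first $M^*$ neurons, and $\mathbf w\sim\pi$. Under $\tilde{\mathbb P}$, the networks $\tilde{\mathbf w}$ and $\mathbf w$ are independent posterior draws given $\mathcal D$. In particular, $(\mathbf w,\mathcal D)$ and $(\tilde{\mathbf w},\mathcal D)$ have the same law. Let $H=\{\sum_{m>M^*}|\tilde u_m|\le\kappa\}$.

**Lemma 4.** *For every event $B$ determined by $(\mathbf w^*,\mathcal D,\mathbf w)$,*
$$\mathbb P(B)\le2\big(\nu^r\,\tilde{\mathbb P}(B\cap H)\big)^{1/2}.$$
*In particular, $\mathbb P(\mathbf w\text{ is not }\Theta\text{-separated})\le2M\nu^{r/2}\Theta^{p/4}$ for $\Theta\le1$.*

*Proof.* For $\tilde{\mathbf w}\in H$, Cauchy–Schwarz and (7) give $\mathbb P(B\mid\mathbf w^*)\le2\tilde{\mathbb P}(B\mid\tilde{\mathbf w})^{1/2}$. The event $H$ is independent of $\mathbf w^*$, so averaging and Jensen's inequality give $\mathbb P(B)\le2\tilde{\mathbb P}(B\mid H)^{1/2}$.

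If $r\geq1$, each spare neuron has $|\tilde v_m|\le\sqrt{2p}$ and $|\tilde a_m|\le\kappa/(r\sqrt{2p})$ with probability at least $c/(rp\sqrt\nu)\ge1/\nu$. Hence $\tilde{\mathbb P}(H)\ge\nu^{-r}$.

For the last claim, $\mathbf w$ follows the prior under $\tilde{\mathbb P}$. Use (3), a union bound, and $p-1\ge p/2$. ∎

**Lemma 5.** *For $\Lambda\le t\le\nu$, we have $\mathbb P(\|f_{\mathbf w}-f^*\|>Ct^2/\sqrt\nu)\le e^{-t}$.*

*Proof.* We first work under $\tilde{\mathbb P}$. Let $d=M(p+1)$ and $R^2=20t$. Write $L_{\mathbf w}=L_{f_{\mathbf w}}$ and let $Z$ be its prior average. By (2), $|\tilde{\mathbf w}|>R$ has probability at most $e^{-4t}$.

Suppose $|\tilde{\mathbf w}|\le R$. Every $\mathbf w'$ within $\kappa/(3R)$ of $\tilde{\mathbf w}$ satisfies $|f_{\mathbf w'}(x)-f_{\tilde{\mathbf w}}(x)|\le\kappa|x|$. This ball has prior mass at least $\exp(-CR^2-Cd\log\nu)\ge e^{-Ct}$. Jensen's inequality over the ball and (7) give $\int L_{\tilde{\mathbf w}}^2/Z\le4e^{Ct}$.

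By Markov's inequality, and because $(\mathbf w,\mathcal D)$ has the same law as $(\tilde{\mathbf w},\mathcal D)$, there is an absolute $C_2$ such that
$$|\tilde{\mathbf w}|,|\mathbf w|\le R\qquad\text{and}\qquad L_{\tilde{\mathbf w}},L_{\mathbf w}\le e^{C_2t}Z$$
with probability at least $1-10e^{-4t}$. On this event, the joint density of $(\tilde{\mathbf w},\mathbf w,\mathcal D)$, taken relative to the prior in both networks, satisfies
$$L_{\tilde{\mathbf w}}L_{\mathbf w}/Z\le e^{C_2t}\sqrt{L_{\tilde{\mathbf w}}L_{\mathbf w}}.$$

Let $g=f_{\mathbf w}-f_{\tilde{\mathbf w}}$ and $\hat x=x/|x|$. Then $|g(\hat x)|\le R^2$ and $\mathbb E_xg(\hat x)^2=\|g\|^2/p$. Also $|x|\ge1$ with probability at least $1/2$, independently of $\hat x$. Since $\sigma,R\ge1$,
$$\int\sqrt{L_{\tilde{\mathbf w}}L_{\mathbf w}}=\big(\mathbb E_xe^{-g(x)^2/(8\sigma^2)}\big)^n\le\exp\Big(-\frac{c\nu\|g\|^2}{pR^4}\Big).$$
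As $p\le t$, this is at most $e^{-(C_2+4)t}$ whenever $\|g\|>Ct^2/\sqrt\nu$ with $C$ large. Therefore $\tilde{\mathbb P}(\|g\|>Ct^2/\sqrt\nu)\le11e^{-4t}$.

On $H$ we have $\|f_{\tilde{\mathbf w}}-f^*\|\le\nu^{-1/2}$. Lemma 4 and $\nu^r\le e^t$ finish the proof. ∎

### B.3 The Data Do Not Reveal the Orientations

A prior draw of width $k$ can be written as $\zeta\cdot\bar{\mathbf w}$, where $\bar{\mathbf w}$ is a prior draw and $\zeta\in\{\pm1\}^k$ is uniform and independent. Let this network generate the data. Given $(X,\bar{\mathbf w})$, by (1) the labels are equivalent to
$$Y_k=\frac1{2\sigma}X\sum_{m\le k}\zeta_m\bar u_m+\xi. \tag{8}$$

**Lemma 6.** *Let $k\le M$. Let $\mathcal L$ be a list of at most $K$ sign vectors, computed from $(\mathcal D,\bar{\mathbf w})$ and independent randomness. Then $\zeta\in\mathcal L$ has probability at most $K2^{M_c-k}\Lambda^{3p}+4e^{-3\Lambda}$.*

*Proof.* Let $Y$ be the projection of $Y_k$ onto the $p$-dimensional column space of $X$. The remainder of $Y_k$ is independent noise. The signal and noise parts of $Y$ have norms distributed as $\chi_n\chi_k\chi_p/(2\sigma)$ and $\chi_p$. By (2), $\mathbb P(\chi_j^2>16j\Lambda)\le e^{-3\Lambda}$ for every $j$. Hence $|Y|\le R:=\Lambda^3\sqrt\nu$ outside an event of probability $4e^{-3\Lambda}$.

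Condition on $X$, $\bar{\mathbf w}$, the remainder of $Y_k$ and the extra randomness. For each $\zeta$, the density of $Y$ is at most $(2\pi)^{-p/2}$. For each value of $Y$, at most $K$ vectors are listed. So
$$\mathbb P(\zeta\in\mathcal L,\ |Y|\le R)\le K2^{-k}(2\pi)^{-p/2}(2R)^p\le K2^{-k}R^p .$$
Finally, $R^p=2^{M_c}\Lambda^{3p}$. ∎

## C OMITTED PROOFS AND DERIVATIONS

### C.1 Proof of Theorem 2

Define
$$\eta=\Lambda^{15}\nu^{3r/p-1/2},\qquad \mathcal S=\Big\{S\subseteq[M^*]:\Big|\sum_{m\in S}u_m^*\Big|\le\eta\Big\}.$$
Assumption 1 gives $\eta\le\Lambda^{15}\nu^{-1/5}\le\Lambda^{-9}$.

Use Lemma 5 with $t=\Lambda$, and Lemmas 4 and 2 with $\Theta=\Lambda^{-5}\nu^{-2r/p}$. Separation fails with probability at most $2/\Lambda$, and $M\varepsilon\le\eta$. Thus
$$\mathbb P\Big(\text{the teacher is regular and }\mathbf w\in\bigcup_{S\in\mathcal S}\mathcal W_S\Big)\ge1-C/\Lambda. \tag{9}$$

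*Parts (a) and (b).* A set of size $j\geq1$ belongs to $\mathcal S$ with probability $\mathbb P(\chi_j\chi_p\le\eta)$. For $j>p$, this is at most $\eta^p\mathbb E\chi_j^{-p}\le\eta^p$ by (2). For $j\le p$, it is at most $2\eta^{j/2}$, since one factor must be at most $\sqrt\eta$. Hence
$$\mathbb E|\mathcal S\setminus\{\emptyset\}|\le2^{M^*}\eta^p+4M\sqrt\eta\le\Lambda^{-2}\big(2^{M^*-M_c+\Delta}+1\big).$$
By Markov's inequality, with probability at least $1-3\Lambda^{-2}$ we have $\mathcal S=\{\emptyset\}$ in case (a) and $|\mathcal S|\le K$ in case (b). Combine this with (9).

*Part (c).* Let $U$ be the union of the best $K$ wells if the teacher is regular, and let $U=\emptyset$ otherwise. It is a function of $(\mathbf w^*,\mathcal D)$.

Under $\tilde{\mathbb P}$ we may regard $\mathbf w=\zeta\cdot\bar{\mathbf w}$ as the network that generated the data. Then $\tilde{\mathbf w}$ is a posterior draw, so $U$ is computed from $\mathcal D$ and independent randomness. By (4), membership in a given well fixes the orientations of the $M^*$ neurons that are not near zero. So the list $\{\zeta':\zeta'\cdot\bar{\mathbf w}\in U\}$ has at most $K2^r$ entries.

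Lemma 6 with $k=M$, followed by Lemma 4, gives
$$\mathbb P(\mathbf w\in U)\le2\big(\nu^rK2^{M_c-M^*}\Lambda^{3p}+4\nu^re^{-3\Lambda}\big)^{1/2}\le C/\Lambda .$$
Irregular teachers add at most $3/\Lambda$. ∎

### C.2 Proof of Corollary 1

Suppose the teacher is regular. By (4), if two consecutive iterates both lie in wells, then each $u_m$ stays near the same point, so the wells coincide. It therefore suffices to bound the probability that one posterior draw lies outside all wells or violates the error bound, and then to take a union bound over time.

In general, use Lemmas 2, 4 and 5 with $t=\Lambda$ and $\Theta=\nu^{-1/4}$. Then $\delta=C\Lambda^2\nu^{-1/2}\le\nu^{-1/4}$ and $\varepsilon\le C\Lambda^6\nu^{-1/8}\le\Lambda^{-9}$. The failure probability is at most
$$e^{-\Lambda}+2M\nu^{r/2-p/16}\le3M\nu^{-p/80}.$$

If $r=0$, Lemma 2 does not need separation. Take $t=\nu^{1/8}$ and $\Theta=\Lambda^{-5}$. Then $\delta=C\nu^{-1/4}$, $\varepsilon\le\Lambda^{-9}$, and the failure probability is at most $\exp(-\nu^{1/8})$.

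In both cases, multiplying by $T+1$ gives at most $C/\Lambda$. ∎

### C.3 Proof of Theorem 1

*Part (a).* All entropies and informations are in bits and conditional on $(X,\bar{\mathbf w})$. With $Y_k$ as in (8), let
$$I_k=I(\zeta_1,\dots,\zeta_k;Y_k),\qquad \iota_k=I(\zeta_1;Y_k).$$
The chain rule and exchangeability give $I_k=\iota_k+I_{k-1}$. Since $Y_{k+1}$ is $Y_k$ plus independent noise, $\iota_k$ is nonincreasing. For $k=\lfloor M_c\rfloor<M$, it follows that
$$(M-k)\,\iota_M\le I_M-I_k. \tag{10}$$

The signal in $Y_M$ lies in a $p$-dimensional space and has expected squared norm $\nu Mp/4$. The Gaussian channel bound and Jensen's inequality give
$$I_M\le\tfrac p2\log_2(1+\nu M/4)\le M_c+\tfrac p2\log_2M .$$

To bound $I_k$ from below, let $\rho_{\zeta'}$ be the likelihood ratio of $\zeta'$ to the true $\zeta$ at $Y_k$. Then
$$k-I_k=\mathbb E\log_2\sum_{\zeta'}\rho_{\zeta'}\le2\log_2\sum_{\zeta'}\mathbb E\sqrt{\rho_{\zeta'}},$$
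where we index $\zeta'$ by the set of places in which it differs from $\zeta$. If this set has size $j\ge p+8$, then (2) and $n\ge2p$ give
$$\mathbb E\sqrt{\rho_{\zeta'}}=\mathbb Ee^{-\chi_n^2\chi_j^2\chi_p^2/(8\sigma^2)}=\mathbb E\Big(1+\frac{\chi_n^2\chi_j^2}{4\sigma^2}\Big)^{-p/2}\le\Big(\frac{4\sigma^2}{(n-p)(j-p)}\Big)^{p/2}\le\nu^{-p/2}.$$
These terms sum to at most $2^k\nu^{-p/2}\le1$. There are at most $M^{p+7}$ other terms, each at most $1$. Hence $I_k\ge k-Cp\log M$, and (10) yields
$$\iota_M\le\frac{Cp\log M}{M-M_c}.$$

Since $M^*=M$, the measure $\pi_1$ is the conditional law of $(\zeta_1\bar v_1,\bar a_1)$ given $\mathcal D$. Convexity of total variation and Pinsker's inequality give
$$\mathcal A\le\mathbb E\big|\mathbb E[\zeta_1\mid\mathcal D,\bar{\mathbf w}]\big|\le\sqrt{2\,\iota_M\ln2}.$$

*Part (b).* If $C$ is large, the hypothesis implies both Assumption 1 and $M\le M_c-\Delta$. Let $B$ be the set of neurons whose vector $u$ is within $\Lambda^{-9}$ of some $u_m^*$. For a regular teacher, (4) shows that $B$ is disjoint from its reversal. Since $\pi_1(B)\ge\pi(\mathcal W_\emptyset)$, we get $d_{\rm TV}(\pi_1,\pi_1^-)\ge2\pi(\mathcal W_\emptyset)-1$. Apply Theorem 2(a). ∎

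### C.4 Proof of Theorem 3

As usual, the parameters are efficiently computable from $p$, and algorithms read polynomially many bits of their inputs. We describe the reduction with exact Gaussians. Generating them to sufficient polynomial precision changes all probabilities negligibly.

We use the following form of Ajtai's theorem (Micciancio and Regev, 2007; Gentry et al., 2008).

> Let $k'$, $\beta$ and a prime $q\ge\beta\,\omega(\sqrt{k\log k})$ be polynomially bounded in $k$. Suppose that a polynomial-time algorithm, given a uniform $G\in\mathbb Z_q^{k\times k'}$, finds with inverse-polynomial probability an integer vector $z\ne0$ with $Gz\equiv0\pmod q$ and $|z|\le\beta$. Then SIVP on every $k$-dimensional lattice can be approximated within $\beta\,\tilde O(\sqrt k)$ in randomized polynomial time.

**Step 1: the algorithm finds a short subset sum.** Call a network *useful for $j$* if
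$$\hat S\setminus\{j\}\ne\emptyset\qquad\text{and}\qquad\Big|\Pi_j\sum_{m\in\hat S}u_m^*\Big|\le\Lambda^{-6}.$$
We claim that the output is useful for some $j$ with probability at least $1/2-o(1)$. Note that $M_c+\Delta=O(p\log p)=o(M^*)$.

In case (a), suppose that the teacher is regular and the algorithm succeeds. Take $j$ from Lemma 3. It remains to exclude $\hat S\subseteq\{j\}$. Write the teacher as $\zeta\cdot\bar{\mathbf w}$, and guess $\zeta_m=1$ exactly when some output vector is within $2\Lambda^{-9}$ of $\bar u_m$. If $\hat S\subseteq\{j\}$, Lemma 3 shows that this guess is wrong in at most one place. This puts $\zeta$ in a list of size $M^*+1$ computed from $(\mathcal D,\bar{\mathbf w})$ and the algorithm's coins. By Lemma 6, that has probability $o(1)$.

In case (b), use (9) and Theorem 2(c) with $K=2$. With probability $1-o(1)$, the posterior draw lies in a well $\mathcal W_S$ with $S\in\mathcal S$ and $S\not\subseteq\{1\}$. If the coupling succeeds, (4) shows that the output has $\hat S=S$. It is then useful for $j=1$.

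**Step 2: hiding a lattice instance in the teacher.** Let $k=p-1$ and $h=\Lambda^{-6}$, and let $q\in[\Lambda^2,2\Lambda^2]$ be prime. We receive a uniform matrix $G=[G_0\mid G_1]$ over $\mathbb Z_q$, where $G_0$ is $k\times k$ and $G_1$ has $M^*-1$ columns. Except with probability $1/(q-1)$, $G_0$ is invertible. In that case $A=G_0^{-1}G_1$ is uniform.

Choose $j\in[M^*]$ uniformly and index the columns $A_m$ by $m\ne j$. Draw $v_j^*$ and all $a_m^*$ from the prior. Abort if some $|a_m^*|<\Lambda^{-2}$, which has probability at most $1/\Lambda$. Fix orthonormal coordinates on $(v_j^*)^\perp$. For each $m\ne j$, draw $v_m^*$ from the prior conditioned on
$$\lfloor\Pi_ju_m^*/h\rfloor\equiv A_m\pmod q\quad\text{coordinatewise}. \tag{11}$$

To see that this is efficient and nearly exact, let $V\sim\mathcal N(0,a^2)$. The sequence $\mathbb P(\lfloor V/h\rfloor=i)$ is unimodal with maximum at most $h/|a|$. So each residue class has probability within $2h/|a|\le2\Lambda^{-4}$ of $1/q$. This has two consequences.

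- Each coordinate in (11) can be sampled by rejection, with at most $2q$ expected trials.
- Under the prior, the matrix of residues is within total variation $Mp\cdot q\Lambda^{-4}\le2/\Lambda$ of uniform.

Hence $(j,\mathbf w^*)$ is within total variation $C/\Lambda$ of a uniform index and an independent prior draw.

**Step 3: extracting the solution.** Generate $\mathcal D$ from this teacher, run the algorithm, and compute $S=\hat S\setminus\{j\}$. By Steps 1 and 2, the output is useful for the chosen $j$ with probability at least
$$\frac{1/2-o(1)}{M^*}-\frac C\Lambda\ge\frac1{3M^*}$$
for large $p$. In that case put $e=\sum_{m\in S}\lfloor\Pi_ju_m^*/h\rfloor$. Its entries have modulus at most $1+|S|\le M^*$, and $e\equiv A\mathbf 1_S\pmod q$ by (11). The vector $z=(-e,\mathbf 1_S)$ is therefore nonzero and satisfies
$$Gz\equiv G_0(A\mathbf 1_S-e)\equiv0\pmod q,\qquad |z|\le\beta:=M^*\sqrt p .$$
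Since $q\ge(M^*p)^2$, the quoted theorem applies and gives the factor $\tilde O(M^*p)$. ∎

### C.5 Details for Remark 1

We recall the known tensor argument in our notation. Let $M^*\le p^\gamma$, fix an even $k>3\gamma$, and put $\hat u_m=u_m^*/|u_m^*|$. Given the teacher, the Hermite tensor $H_{3k}$ satisfies
$$\mathbb E[yH_{3k}(x)]=c_k\sum_ms_m^*|u_m^*|\,(\hat u_m^{\otimes k})^{\otimes3},\qquad \mathbb E[yx]=\tfrac12\sum_mu_m^*,$$
with $c_k\ne0$. Sample averages estimate both to within $\operatorname{poly}(p)/\sqrt\nu$. With high probability the teacher is regular and $|\hat u_m^\top\hat u_{m'}|\le p^{-1/3}$ for all $m\neq m'$. The Gram matrix of the vectors $\hat u_m^{\otimes k}$ is then $I+o(1)$ in operator norm.

For third-order tensors with well-conditioned factors and polynomially bounded coefficients, the robust Jennrich algorithm recovers every rank-one term to any inverse-polynomial accuracy. It runs in polynomial time, given an estimate with small enough inverse-polynomial error (Bhaskara et al., 2014). Each term determines $s_m^*$ and $\pm u_m^*$. Orient these estimates $u_m$ arbitrarily, and add the two neurons $\phi(b^\top x)-\phi(-b^\top x)$ with
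$$b=\frac1n\sum_iy_ix_i-\frac12\sum_mu_m .$$
By (1), the resulting network of width $M^*+2$ reaches any prescribed inverse-polynomial accuracy once $\nu$ is a large enough polynomial in $p$.
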